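\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\lb}{\overline l}

\title{Quiet Planting and Worst-Case Hardness\\ of Locked Problems with Growing Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zdeborov\'a and Krzakala predicted that random and quietly planted locked constraint satisfaction problems are hard on average. We derive such hardness from worst-case lattice assumptions when the degrees grow with the number $N$ of variables. A solver for random $R$-in-$K$ SAT with $K\le N$ and average degree $\lb$ approximates the shortest independent vectors problem within a factor $N^3$ on every lattice of dimension at most $\min\{N,\lb/(15\log^2N)\}$. For $K/2$-in-$K$ SAT the hardness passes to the planted ensemble, up to the satisfiability threshold and for any fixed number of constraints beyond it. There the planted instance has with high probability a single pair of solutions. Degrees $N^c$ suffice under the usual polynomial assumption on lattices, and polylogarithmic degrees under a subexponential one. For another locked problem, with a reweighted planting, we obtain hardness far above the threshold from learning with errors. The case of bounded degrees remains open.
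\end{abstract}

A constraint is locked when changing any one of its variables in a satisfying assignment violates it. The basic example is $R$-in-$K$ SAT, where exactly $R$ of the $K$ variables of every constraint must equal one. Random locked problems were introduced by Zdeborov\'a and M\'ezard \cite{ZM}, who found that the solvers they tested fail as soon as the solutions become separated from each other.

Zdeborov\'a and Krzakala \cite{ZK} observed that a solution can be planted in these problems quietly, that is, without changing the typical properties of the instance. Using the cavity method, they described the phase diagram by three values $l_d<l_s<l_l$ of the average degree. Random instances are satisfiable below $l_s$, and planted instances have a single solution, up to symmetry, above it. They conjectured that finding a solution is hard between $l_d$ and $l_l$. They drew three consequences: candidate one-way functions, cheaply generated hard instances with a single solution, and a class of instances on which quantum annealing should fail.

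All three consequences require hardness against general algorithms, and the geometry of the solutions cannot give this. Systems of parity equations are locked, and Gaussian elimination solves them. In this paper we use arithmetic instead of geometry. Constraints that prescribe an exact sum can be added together, and the result is a linear equation over the integers. We show that these equations can encode an arbitrary lattice while the instance remains random. Quiet planting then carries the hardness to the point where the solution becomes unique. The price is that the degrees must grow with $N$.

Sec.~\ref{sec:main} lists the results and Sec.~\ref{sec:def} fixes the definitions. The reduction is in Sec.~\ref{sec:red}. We compare the random and planted ensembles in Sec.~\ref{sec:pl}, prove uniqueness in Sec.~\ref{sec:sin}, and deduce the hard region in Sec.~\ref{sec:hard}. Sec.~\ref{sec:far} treats densities far above the threshold, and Sec.~\ref{sec:con} gives open problems.

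\section{Main results and related works}\label{sec:main}

Instances have $N$ variables and $M$ constraints of size $K\le N$, so the average degree is $\lb=KM/N$. The variables of a constraint are drawn with replacement. SIVP denotes the shortest independent vectors problem on lattices.

\begin{itemize}
\item[(i)] {\bf From worst-case lattices to the random ensemble:} Let $d\le N$ and $15d\log^2N\le\lb$. An algorithm that solves random $R$-in-$K$ SAT with probability $\epsilon\ge2^{-N/2}$ approximates SIVP within $N^3$ on \emph{every} lattice of dimension $d$. The overhead is polynomial, divided by $\epsilon$ (Theorem~\ref{thm:red}). The algorithm may be classical or quantum.

\item[(ii)] {\bf Quiet planting up to the threshold:} For $K/2$-in-$K$ SAT with $K\ge\log^2N$ we locate the satisfiability threshold $M_s$ to within $O(\log N)$ constraints. Below this window the planted and random ensembles are close in total variation. For $M\le M_s+O(1)$, a solver for the planted ensemble also solves the random one, with a polynomial loss in its success probability (Theorem~\ref{thm:pl}). For $M\ge M_s+1$, the planted configuration and its complement are with high probability the only solutions (Theorem~\ref{thm:sin}).

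\item[(iii)] {\bf The hard region:} Assume that SIVP cannot be approximated within polynomial factors in polynomial time. Then random and planted $K/2$-in-$K$ SAT are hard whenever $\lb\ge N^c$, for any fixed $c>0$, and $M\le M_s+O(1)$. Under a subexponential assumption, a fixed power of $\log N$ can replace $N^c$. With the strongest form of that assumption that known algorithms leave open, any power above $4$ will do (Corollary~\ref{cor:hard}).

\item[(iv)] {\bf Hard instances with a single solution:} The ranges in (ii) and (iii) overlap. Under the same assumptions and degree conditions, planting with $M=\lceil M_s\rceil+1$ is a one-way function. It generates in polynomial time hard instances that have, with high probability, a single pair of solutions.

\item[(v)] {\bf Far above the threshold:} We construct a balanced locked problem with growing $K$, and a reweighted planting for it, that hides a single pair of solutions at every polynomial density with $M\ge2N$. Distinguishing these instances from random, unsatisfiable ones is as hard as learning with errors with a binary secret (Theorem~\ref{thm:far}).
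\end{itemize}

For $K/2$-in-$K$ SAT with truncated Poisson degrees and large $K$, the formulas of \cite{ZK} give $l_d\sim\log K$, $l_s\sim2K/\log_2K$ and $l_l\sim K$. When $K$ is a power of $N$, the predicted hard part of the satisfiable phase thus begins at degree $\Theta(\log N)$. Under the subexponential assumption, (iii) covers all of it above a fixed power of $\log N$. Tab.~\ref{tab} gives a summary.

\begin{table}[ht]
\caption{$K/2$-in-$K$ SAT under the assumptions and degree conditions of Corollary~\ref{cor:hard}. Here $t\ge2$ is any constant, and the first two rows hold with high probability. A dash means that we make no claim.}\label{tab}
\begin{center}
\begin{tabular}{|l||c|c|c|}\hline
 & $M\le M_s-\log N$ & $M_s+1\le M\le M_s+t$ & larger $M$\\ \hline\hline
random instance & satisfiable & unsatisfiable & unsatisfiable\\ \hline
solutions of a planted instance & -- & two & two\\ \hline
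solving a random instance & hard & -- & --\\ \hline
solving a planted instance & hard & hard & --\\ \hline
\end{tabular}
\end{center}
\end{table}

For fixed degrees, satisfiability thresholds of regular occupation problems were studied rigorously in \cite{Moore,PP}. Rigorous evidence that isolated or stable solutions are hard to find concerns restricted classes of algorithms, see e.g.\ \cite{HS,GHLS}. Quantum annealing on locked problems was studied numerically in \cite{HY}.

Reductions from worst-case lattice problems begin with Ajtai \cite{Ajtai}. Our Sec.~\ref{sec:lat} is the argument of Micciancio and Regev \cite{MR}, written out because we need it when $N$ is superpolynomial in the dimension. Vafa and Vaikuntanathan \cite{VV} gave such reductions for two dense models, the symmetric perceptron and number partitioning.

The closest work is that of Bangachev, Bresler, Tiegel and Vaikuntanathan \cite{BBTV}. They reduce dense noisy linear equations to sparse ones by sampling sparse preimages under a fixed linear map. We use this idea, with the binary gadget of \cite{MP}. In our main reduction it is applied to the neighborhoods of the variables, jointly, so that every constraint keeps exactly $K$ variables. The target is a Boolean problem with no noise and nothing planted. We know of no earlier worst-case reduction for finding solutions of a sparse random Boolean constraint satisfaction problem.

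Transferring hardness to a planted model through a second moment goes back to Juels and Peinado \cite{JP}; see also \cite{IN} for subset sum and \cite{AC} for constraint satisfaction. Our second moment has the same shape as that of the symmetric perceptron \cite{APZ}.

\section{Definitions and notations}\label{sec:def}

Logarithms are natural unless a base is shown. Throughout, $N$ is larger than an absolute constant.

\begin{definition}
An \emph{instance} is a list of $M$ constraints, each an ordered list of $K$ variables from $[N]$. The entries of these lists are called \emph{legs}. An \emph{occupation problem} is given by a set $A\subset\{0,\dots,K\}$. A configuration $\sigma\in\{0,1\}^N$ is a \emph{solution} if, in every constraint, the number of legs with value one belongs to $A$. The problem is \emph{locked} if $A$ contains no two consecutive integers. The case $A=\{R\}$, with $0<R<K$, is \emph{$R$-in-$K$ SAT}.
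\end{definition}

In \cite{ZK} one also asks that every variable belong to at least two constraints. At the degrees we consider this holds with high probability.

\begin{definition}
In the \emph{random ensemble} $\mathbb P$, all $KM$ legs are independent and uniform in $[N]$. For $K$ and $N$ even, the \emph{planted ensemble} $\mathbb P^*$ of $K/2$-in-$K$ SAT is obtained as follows. Choose $\sigma$ uniformly among the \emph{balanced} configurations, those with $N/2$ ones. Then draw each constraint independently and uniformly among those satisfied by $\sigma$.
\end{definition}

These are the Poissonian ensembles of \cite{ZK}, except that a variable may appear more than once in a constraint and that the planted configuration is exactly balanced. For $K/2$-in-$K$ SAT we write
\begin{equation}\label{eq:p}
p=\binom{K}{K/2}2^{-K},\qquad M_s=\frac{N\log2}{\log(1/p)},\qquad\text{so that }2^Np^M=p^{M-M_s}.
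\end{equation}
The usual bounds on the central binomial coefficient give $(2K)^{-1/2}\le p\le K^{-1/2}$. Hence, for $K\ge8$,
\begin{equation}\label{eq:Ms}
\frac1{\log K}\le\frac{M_s}N\le\frac{2\log2}{\log K}.
\end{equation}

\begin{definition}
For a full-rank lattice $\Lambda\subset\Z^d$, let $\lambda_d$ be the least $r$ such that $\Lambda$ contains $d$ linearly independent vectors of Euclidean length at most $r$. In $\mathrm{SIVP}_\gamma$ one is given a basis of $\Lambda$ and must find $d$ linearly independent lattice vectors of length at most $\gamma\lambda_d$.
\end{definition}

We use one of the following worst-case assumptions. Algorithms may be non-uniform, and one may read them as all classical or as all quantum.
\begin{itemize}
\item[(P)] For every constant $c$, no polynomial-time algorithm solves $\mathrm{SIVP}_{d^c}$ for infinitely many $d$.
\item[(S$_\kappa$)] No algorithm running in time $2^{d^\kappa}$, times a polynomial in the input length, solves $\mathrm{SIVP}_\gamma$ with $\gamma=2^{d^\kappa}$ for infinitely many $d$.
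\end{itemize}
Assumption (P) is the usual basis of lattice cryptography. Block reduction \cite{Schnorr} and its successors leave (S$_\kappa$) open for every $0<\kappa<1/2$.

\section{Hardness of the random ensemble}\label{sec:red}

\begin{theorem}\label{thm:red}
Let $0<R<K\le N$ and $1\le d\le N$, with $15\,d\log^2N\le\lb$. Suppose that an algorithm runs in time $T$ and finds a solution of a random $R$-in-$K$ SAT instance with probability at least $\epsilon\ge2^{-N/2}$. Then $\mathrm{SIVP}_{N^3}$ can be solved on every lattice of dimension $d$, with probability at least $2/3$, in time $(T+M)\,\mathrm{poly}(N,\beta)/\epsilon$. Here $\beta$ is the bit length of the input basis.
\end{theorem}

We divide the constraints into groups. Adding up the constraints of a group gives one linear equation, whose coefficients are the degrees of the variables within the group. The parities of these degrees are almost exactly uniform, so we can use them to store any random data without visibly changing the instance.

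\subsection{Writing a linear system into the degrees}

Put
\[
\ell=\lceil3\log_2N\rceil,\qquad q=2^\ell\ge N^3,\qquad m=\lceil2N\log N/K\rceil .
\]
We have $\ell\le5\log N$ and $mK\le3N\log N$, so the hypothesis gives $d\ell m\le M$. A \emph{group} is a list of $m$ constraints. Its \emph{parity vector} is the element of $\{0,1\}^{N-1}$ that records, for each $j<N$, the parity of the number of its legs attached to $j$. The last variable is left out because the total number of legs is fixed.

\begin{lemma}\label{lem:par}
Let $P(v)$ be the probability that a random group has parity vector $v$. Then $|2^{N-1}P(v)-1|\le2N^{-3}$ for every $v$. A random group conditioned on its parity vector can be sampled in time polynomial in $N$.
\end{lemma}

\begin{proof}
By Fourier inversion,
\[
2^{N-1}P(v)=\sum_{S\subset[N-1]}(-1)^{\sum_{j\in S}v_j}\Big(1-\frac{2|S|}N\Big)^{mK}.
\]
The empty set contributes $1$. For any other $S$, let $S'$ be a smaller one of $S$ and $[N]\setminus S$. The map $S\mapsto S'$ is injective and $S'$ is not empty. The term of $S$ has absolute value at most $e^{-2|S'|mK/N}\le N^{-4|S'|}$. These terms add up to at most $(1+N^{-4})^N-1\le2N^{-3}$.

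The probability that $t$ random legs have a given parity vector depends only on its Hamming weight $w$. Call it $F_t(w)$. Then $F_0(w)=\mathbf 1_{w=0}$ and
\[
F_t(w)=\frac wN F_{t-1}(w-1)+\frac{N-1-w}N F_{t-1}(w+1)+\frac1N F_{t-1}(w).
\]
From this table we compute the conditional law of each leg given the previous ones.
\end{proof}

\begin{lemma}\label{lem:enc}
There is a polynomial-time randomized map from vectors $b_1,\dots,b_{N-1}\in\Z_q^d$ to instances $G$ with the following properties.
\begin{itemize}
\item[(a)] If the $b_j$ are independent and uniform, every instance $g$ is produced with probability at least $\frac12\mathbb P(g)$.
\item[(b)] Every solution $\sigma$ of $G$ with $\sigma_1=1$ and $\sigma_N=0$ satisfies $\sum_{j<N}\sigma_jb_j=0$ in $\Z_q^d$.
\end{itemize}
\end{lemma}

\begin{proof}
Divide the first $d\ell m$ constraints into groups indexed by $(i,k)$, with $1\le i\le d$ and $0\le k<\ell$. Let $D_j^{i,k}$ be the number of legs of group $(i,k)$ attached to $j$. Define $h_j\in\Z_q^d$ by
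\[
h_{j,i}=\sum_{k=0}^{\ell-1}2^kD_j^{i,k}\pmod q .
\]
A solution satisfies $\sum_j\sigma_jD_j^{i,k}=Rm$ for every group. Therefore
\begin{equation}\label{eq:sum}
\sum_{j\le N}\sigma_jh_j=c,\qquad\text{where }c=(q-1)Rm\,(1,\dots,1).
\end{equation}

We generate $G$ so that $h_1=b_1+c$ and $h_j=b_j$ for $1<j<N$. For each $i$, draw the groups $(i,0),(i,1),\dots$ in this order. Suppose that the required equalities in coordinate $i$ hold modulo $2^k$. There is then exactly one parity vector $v^{i,k}$ of group $(i,k)$ for which they hold modulo $2^{k+1}$. Draw the group conditioned on this parity vector, using Lemma~\ref{lem:par}. Draw the constraints outside the groups at random. Property (b) follows from \eqref{eq:sum}.

A given instance $g$ determines the $h_j$, so it arises from exactly one input. This input has probability $q^{-d(N-1)}=2^{-(N-1)d\ell}$. Hence $g$ is produced with probability
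\[
\mathbb P(g)\prod_{i,k}\frac{2^{-(N-1)}}{P(v^{i,k})}\ \ge\ \mathbb P(g)\,(1+2N^{-3})^{-d\ell}\ \ge\ \frac12\,\mathbb P(g),
\]
where we used $d\ell\le5N\log N$.
\end{proof}

We may assume that the solver first relabels the variables by a uniform permutation. A solution is never constant, since $0<R<K$. So under $\mathbb P$, given that the solver succeeds, its output has $\sigma_1=1$ and $\sigma_N=0$ with probability at least $1/N$. With Lemma~\ref{lem:enc} we obtain a procedure with the following guarantee:
\begin{equation}\label{eq:sis}
\begin{gathered}
\text{given uniform }b_1,\dots,b_{N-1}\in\Z_q^d,\text{ with probability at least }\epsilon/(2N)\\
\text{it finds }\sigma\in\{0,1\}^{N-1}\text{ with }\sigma_1=1\text{ and }\textstyle\sum_j\sigma_jb_j=0 .
\end{gathered}
\end{equation}

\subsection{Shortening lattice vectors}\label{sec:lat}

We use one fact about lattices.

\begin{lemma}[Micciancio and Regev {\cite[Lemmas 3.3 and 4.1]{MR}}]\label{lem:MR}
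Let $\Lambda$ be a full-rank lattice in $\mathbb R^d$, let $\eta>0$, and let $s\ge\lambda_d\sqrt{\log(2d(1+1/\eta))/\pi}$. If $y$ has density proportional to $e^{-\pi\|y-z\|^2/s^2}$, for any center $z$, then $y\bmod\Lambda$ is within $\eta/2$ of uniform in total variation.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
We keep a matrix $S$ whose columns $s_1,\dots,s_d$ are linearly independent vectors of $\Lambda$, starting from the input basis. Order them so that $\rho=\|s_d\|$ is the largest length. Suppose that $\rho>N^3\lambda_d$. We describe a trial that tries to replace $s_d$ by a vector of length at most $\rho/2$.

Choose $z$ orthogonal to $s_1,\dots,s_{d-1}$ with $\|z\|=\rho/4$. Put $z_1=z$ and $z_j=0$ for $1<j<N$. Independently for each $j<N$, draw $y_j$ from the Gaussian of Lemma~\ref{lem:MR} with center $z_j$ and $s=\rho/N^2$. Also draw a uniform element $v_j$ of $\Lambda/S\Z^d$. This is done by choosing its coordinates in the input basis uniformly modulo $|\det S|$. Let $w_j\in S[0,1)^d$ be the reduction of $y_j+v_j$ modulo $S\Z^d$, and put
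\[
b_j=\lfloor qS^{-1}w_j\rfloor\in\{0,\dots,q-1\}^d .
\]
Since $s>N\lambda_d$ and $d\le N$, Lemma~\ref{lem:MR} applies with $\eta=2^{-N}$. So each $w_j$, and hence each $b_j$, is within $2^{-N}$ of uniform. Moreover $\E\,e^{\pi\|y_j-z_j\|^2/(2s^2)}=2^{d/2}$, so by Markov's inequality $\|y_j-z_j\|\le s\sqrt N$ except with probability $2^{-N}$.

Run the procedure \eqref{eq:sis} on the $b_j$. With probability at least $\epsilon/(2N)-2N2^{-N}\ge\epsilon/(4N)$, it succeeds and all the Gaussian bounds hold. In that case let
\[
u=\sum_{j<N}\sigma_j\,(y_j-w_j)+\frac1q\,S\sum_{j<N}\sigma_jb_j .
\]
Each $y_j-w_j$ lies in $\Lambda$, and $\sum_j\sigma_jb_j\in q\Z^d$. So $u\in\Lambda$. Using $\sigma_1=1$ and $\|w_j-Sb_j/q\|\le d\rho/q$, we get
\[
\|u-z\|\le\sum_{j<N}\|y_j-z_j\|+\sum_{j<N}\|w_j-Sb_j/q\|\le\frac{\rho}{\sqrt N}+\frac\rho N<\frac\rho4 .
\]
Hence $\|u\|\le\rho/2$ and $\langle u,z\rangle>0$. In particular $u$ is linearly independent of $s_1,\dots,s_{d-1}$.

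We replace $s_d$ by $u$ whenever a trial returns a lattice vector of length at most $\rho/2$ that is independent of $s_1,\dots,s_{d-1}$. This can be checked. Each replacement at least halves $\prod_i\|s_i\|$, which is never below $1$. So there are at most $\mathrm{poly}(\beta)$ replacements. We stop and output $S$ after $\mathrm{poly}(N,\beta)/\epsilon$ consecutive unsuccessful trials. For a large enough polynomial, the probability of stopping while $\rho>N^3\lambda_d$ is less than $1/3$. As in \cite{MR}, the real numbers and the samplers are implemented with polynomially many bits, which changes these probabilities negligibly.
\end{proof}

\section{Relation between the random and planted ensembles}\label{sec:pl}

In this section and the next one we consider $K/2$-in-$K$ SAT, with $K$ and $N$ even and
\[
\log^2N\le K\le N .
\]
We write $R=K/2$ and $n=N/2$. All estimates are uniform over this range of $K$.

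\begin{theorem}\label{thm:pl}\leavevmode
\begin{itemize}
\item[(a)] If $M\le M_s-\log N$, a random instance is satisfiable with high probability, and the total variation distance between $\mathbb P$ and $\mathbb P^*$ tends to zero. If $M\ge M_s+1$, a random instance is unsatisfiable with high probability.
\item[(b)] Let $0\le t\le M_s$ and $M\le M_s+t$. An algorithm that finds a solution with probability $\epsilon$ under $\mathbb P^*$ does so under $\mathbb P$ with probability at least
\[
\frac{\epsilon^2}{6\sqrt N\,(2K)^{t/2}} .
\]
\end{itemize}
\end{theorem}

\subsection{Two configurations on one constraint}

Let $g(\delta)$ be the probability that two independent $\mathrm{Bin}(R,\delta)$ variables are equal. Suppose that $\tau$ differs from the planted configuration on a fraction $\delta$ of its ones and a fraction $\delta$ of its zeros. Then $g(\delta)$ is the probability that $\tau$ satisfies a planted constraint. Note that $g(\delta)=g(1-\delta)$ and $g(0)=1$.

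\begin{lemma}\label{lem:g}
With $\mu=1-2\delta$ we have $p\le g(\delta)\le p/(1-\mu^2)$. For $\delta\le1/4$ we also have $g(\delta)\le(1+K\delta)^{-1/2}$.
\end{lemma}

\begin{proof}
Put $u=4\delta(1-\delta)=1-\mu^2$. Fourier inversion gives
\[
g(\delta)=\frac2\pi\int_0^{\pi/2}(1-u\sin^2\theta)^R\,d\theta=\sum_{k=0}^Rc_k\,c_{R-k}\,\mu^{2k},\qquad c_k=\binom{2k}k4^{-k}.
\]
For the second equality, expand $(\cos^2\theta+\mu^2\sin^2\theta)^R$ and integrate term by term. We have $c_0=1$ and $c_R=p$, and Vandermonde's identity gives $c_kc_{R-k}\le c_R$. This proves the first claim.

Next use $\sin\theta\ge2\theta/\pi$ and $e^{-y}\le(1+2y/3)^{-3/2}$. For any $\nu>0$,
\begin{equation}\label{eq:int}
\frac2\pi\int_0^{\pi/2}(1-u\sin^2\theta)^\nu\,d\theta\le\int_0^1e^{-\nu ux^2}dx\le\int_0^1\frac{dx}{(1+\frac23\nu ux^2)^{3/2}}=\Big(1+\frac23\nu u\Big)^{-1/2}.
\end{equation}
Take $\nu=R$ and note that $u\ge3\delta$ when $\delta\le1/4$.
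\end{proof}

Call $j\in\{1,\dots,n-1\}$ \emph{central} if $n/100<j<99n/100$, and \emph{extreme} otherwise.

\begin{lemma}\label{lem:sum}
Let $M_s/2\le M\le2M_s$.
\begin{itemize}
\item[(a)] $\sum_{j\ \mathrm{extreme}}\binom nj\,g(j/n)^{M/2}=O(1/N)$.
\item[(b)] Let $J$ have either the law $\binom nj2^{-n}$ or the law $\binom nj^2/\binom Nn$. Then
\[
\E\big[(g(J/n)/p)^M\,\mathbf 1_{J\ \mathrm{central}}\big]\le1+o(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By symmetry it suffices to treat $\delta=j/n\le1/100$. We claim that
\begin{equation}\label{eq:cases}
\log(1+K\delta)\ \ge\ 8\,\delta\log(e/\delta)\,\log K .
\end{equation}
If $\delta\le1/K$, the left side is at least $K\delta/2$. This suffices because $K\ge\log^2N$ implies $K/\log K\ge16\log(eN)$ for large $N$. If $1/K\le\delta\le K^{-1/2}$, the left side is at least $\log2$, while the right side tends to zero. If $K^{-1/2}\le\delta\le1/100$, the left side is at least $\frac12\log K$, while the right side is at most $0.45\log K$.

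By \eqref{eq:Ms} we have $M/2\ge n/(2\log K)$. Lemma~\ref{lem:g} and \eqref{eq:cases} then give
\[
g(\delta)^{M/2}\le\exp\Big(-\frac{n\log(1+K\delta)}{4\log K}\Big)\le(\delta/e)^{2j}.
\]
Since $\binom nj\le(e/\delta)^j$, the $j$th term is at most $(j/(en))^j\le je^{-j}/n$. Summing over $j$ proves (a).

(b) For central $J$, the quantity $\mu=1-2J/n$ satisfies $1-\mu^2\ge1/26$. By Lemma~\ref{lem:g}, $(g/p)^M\le e^{26M\mu^2}$. Now $\mu$ is the average of $n$ signs drawn, with or without replacement, from a balanced population. In both cases $\E e^{x\mu}\le e^{x^2/N}$ for all real $x$ \cite{Hoeffding}. Take $x=\sqrt{2a}\,\xi$ with $\xi$ standard normal and average over $\xi$. This gives $\E e^{a\mu^2}\le(1-4a/N)^{-1/2}$. We apply it with $a=26M$, which is $o(N)$ by \eqref{eq:Ms}.
\end{proof}

\subsection{The second moment}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Let $Z$ count the balanced solutions. Under $\mathbb P$,
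\[
\E Z=\binom Nnp^M\ge\frac{p^{M-M_s}}{\sqrt{2N}} .
\]
The density of $\mathbb P^*$ with respect to $\mathbb P$ is $Z/\E Z$. Its second moment is
\[
\Xi(M)=\frac{\E Z^2}{(\E Z)^2}=\sum_{j=0}^n\frac{\binom nj^2}{\binom Nn}\Big(\frac{g(j/n)}p\Big)^M .
\]
This is nondecreasing in $M$, because $g\ge p$.

Let $M_s/2\le M\le2M_s$. The terms $j=0$ and $j=n$ contribute $2/\E Z$. The extreme terms contribute $\sum\binom nj^2g(j/n)^M/\E Z$. This is $O(N^{-2})/\E Z$, as we see by squaring the sum in Lemma~\ref{lem:sum}(a). The central terms are bounded by Lemma~\ref{lem:sum}(b). Altogether,
\begin{equation}\label{eq:Xi}
\Xi(M)\le1+o(1)+3\sqrt{2N}\,p^{M_s-M}.
\end{equation}

(a) Apply \eqref{eq:Xi} at $\lfloor M_s-\log N\rfloor$. Since $p\to0$, we get $\Xi(M)\to1$ for all $M\le M_s-\log N$. The probability that $Z=0$ is at most $\Xi-1$, and the total variation distance is at most $\frac12\sqrt{\Xi-1}$. In the other direction, a configuration with a fraction $\theta$ of ones satisfies a random constraint with probability $\binom KR\theta^R(1-\theta)^R\le p$. So for $M\ge M_s+1$ the expected number of solutions is at most $2^Np^M\le p$.

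(b) Apply \eqref{eq:Xi} at $\lfloor M_s+t\rfloor$ and use $1/p\le\sqrt{2K}$. This gives $\Xi(M)\le6\sqrt N(2K)^{t/2}$. Let $f(G)\in[0,1]$ be the success probability of the algorithm on the instance $G$. By Cauchy--Schwarz,
\[
\epsilon^2=\big(\E[fZ/\E Z]\big)^2\le\Xi(M)\,\E f .\qedhere
\]
\end{proof}

\section{Instances with a single pair of solutions}\label{sec:sin}

\begin{theorem}\label{thm:sin}
Let $\log^2N\le K\le N$ and $M\ge M_s+1$. With probability $1-O(K^{-1/4})$, the only solutions of a planted $K/2$-in-$K$ SAT instance are the planted configuration $\sigma$ and its complement.
\end{theorem}

\begin{proof}
Adding planted constraints can only remove solutions, so we may take $M=\lceil M_s\rceil+1$. Let $\tau$ differ from $\sigma$ on $j_1$ of its ones and $j_0$ of its zeros. It satisfies a planted constraint exactly when two independent variables $\mathrm{Bin}(R,j_1/n)$ and $\mathrm{Bin}(R,j_0/n)$ are equal. By Cauchy--Schwarz this has probability at most $\sqrt{g(j_1/n)\,g(j_0/n)}$.

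The four cases with $j_0,j_1\in\{0,n\}$ are $\sigma$, its complement, and the two constant configurations, which are not solutions. The expected number of solutions among the other configurations is at most
\[
(2+W)^2-4,\qquad\text{where }W=\sum_{0<j<n}\binom nj\,g(j/n)^{M/2}.
\]
We bound the extreme terms of $W$ by Lemma~\ref{lem:sum}(a). For the central terms we use $(g/p)^{M/2}\le(g/p)^M$ and Lemma~\ref{lem:sum}(b). This gives
\[
W\le O(1/N)+(1+o(1))\,2^np^{M/2}\le O(1/N)+2\sqrt p=O(K^{-1/4}).\qedhere
\]
\end{proof}

\section{The hard region}\label{sec:hard}

\begin{corollary}\label{cor:hard}
Let $N$ and $K\le N$ be even, let $t\ge0$ be a constant, and let $M\le M_s+t$. Assume one of the following:
\begin{itemize}
\item[(a)] \emph{(P)} holds, and $\lb\ge N^c$ for a constant $c>0$;
\item[(b)] \emph{(S$_\kappa$)} holds, and $\lb\ge(\log N)^c$ for a constant $c>2+1/\kappa$.
\end{itemize}
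Then every polynomial-time algorithm finds a solution of $K/2$-in-$K$ SAT with probability at most $N^{-\omega(1)}$, in the random ensemble and in the planted ensemble.
\end{corollary}

\begin{proof}
We have $M\le N$, so $K\ge\lb\ge\log^2N$ and Theorem~\ref{thm:pl} applies. Suppose that an algorithm succeeds in either ensemble with probability at least $N^{-C}$, for infinitely many $N$. By Theorem~\ref{thm:pl}(b) it succeeds in the random ensemble with probability $N^{-O(1)}$ for those $N$. Theorem~\ref{thm:red} with $d=\lfloor\lb/(15\log^2N)\rfloor$ then solves $\mathrm{SIVP}_{N^3}$ in time $\mathrm{poly}(N,\beta)$. In case (a), $N$ is polynomial in $d$, which contradicts (P). In case (b), $\log N=o(d^\kappa)$, which contradicts (S$_\kappa$).
\end{proof}

Now take $M=\lceil M_s\rceil+1$, so that $\lb\sim2K/\log_2K$. The degree conditions of the corollary then hold if $K$ is at least $N^c$ in case (a), or at least $(\log N)^c$ in case (b). Under the corresponding assumption, the planted instance is generated in polynomial time, has a single pair of solutions with high probability, and cannot be solved in polynomial time. The map from the random choices of the planting to the instance is one-way, since a preimage contains a solution.

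The reduction uses the solver as a black box. Under the quantum form of the assumptions, the conclusion therefore holds for every polynomial-time quantum algorithm, including quantum annealing with any efficiently simulable schedule.

The theorems also give quantitative bounds. For $K=N$ and $M=\lceil M_s\rceil+1$ we can take $d$ of order $N/\log^3N$. If approximating SIVP within polynomial factors takes time $2^{\Omega(d)}$, then solving these instances with constant probability takes time $2^{\Omega(N/\log^3N)}$.

\section{Planting far above the threshold}\label{sec:far}

The loss in Theorem~\ref{thm:pl}(b) grows quickly with $t$, because the two ensembles separate above $M_s$. To go much further we change both the problem and the planting.

Fix integers $d\ge1$ and $B\ge1$, an odd modulus $q>4B+1$, and a symmetric probability law $\chi$ on $\{-B,\dots,B\}$. \emph{Learning with errors with a binary secret} asks to distinguish independent uniform samples in $\Z_q^d\times\Z_q$ from samples
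\[
(a,\ \langle a,s\rangle+e).
\]
Here $s\in\{0,1\}^d$ is uniform and common to all samples, while $a\in\Z_q^d$ is uniform and $e$ has law $\chi$, independently for each sample. For suitable polynomially bounded $q$ and $B$, with truncated Gaussian noise, this is known to be at least as hard as quantum approximation of SIVP within a polynomial factor \cite{Regev,BLPRS,Mic}. We use that fact only to interpret the theorem below.

For even $K$, consider the occupation problem
\[
A=\{r\in[K/4,3K/4]:\ r\equiv K/2+2e\!\!\pmod q\ \text{ for some }|e|\le B\}.
\]
The set $A$ is symmetric under $r\mapsto K-r$. It is locked: two consecutive elements would make $2(e'-e)-1$ a multiple of $q$, but this is an odd number of absolute value at most $4B+1$.

In the \emph{weighted planted ensemble} we choose a uniform balanced $\sigma$. We then draw each constraint independently among those satisfied by $\sigma$, with probability proportional to $\chi(e)$ if its sum is $K/2+2e$ modulo $q$. The planting of \cite{ZK} would instead give all satisfied constraints the same weight.

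\begin{theorem}\label{thm:far}
Let $2d$ divide $N$, let $\max\{d^2q^3,\log^2N\}\le K\le N$, and let $2N\le M\le e^d$.
\begin{itemize}
\item[(a)] With high probability a random instance is unsatisfiable, and a weighted planted instance has exactly two solutions.
\item[(b)] There is a randomized map, running in time polynomial in $M$, from lists of $8qM$ samples to instances. It sends uniform samples to the random ensemble, and samples with a binary secret to the weighted planted ensemble, both up to an error $O(e^{-d})$ in total variation.
\end{itemize}
\end{theorem}

So if learning with errors is hard for these parameters, no efficient algorithm can distinguish the two ensembles, solve the planted instances, or refute the random ones. When $q$ is polynomial in $d$, we may take $K=N^c$ for any $0<c\le1$, with $d$ a small power of $N$, and any polynomial $M\ge2N$.

\begin{proof}
(a) Let $X$ have law $\mathrm{Bin}(K',\delta)$, with $K'\ge K/4$ and $\delta\le1/2$. By Fourier inversion and \eqref{eq:int} with $\nu=K'/2$, its largest atom is at most $(1+K\delta/6)^{-1/2}$. Let $A'$ be a set without consecutive integers. Move each point of $A'$, other than the mode of $X$, one step toward the mode. It lands outside $A'$ on a point of at least the same probability, and only the mode can be hit twice. So $\Pr(X\in A')$ exceeds $\Pr(X\notin A')$ by at most the largest atom. Hence
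\begin{equation}\label{eq:uni}
\Pr(X\in A')\le\tfrac12+\tfrac12(1+K\delta/6)^{-1/2}\le\max\{2/3,\ 1-K\delta/144\}.
\end{equation}

In the random ensemble, consider a configuration whose less frequent value has density $\delta$. If $K\delta\ge48$, it satisfies a constraint with probability at most $2/3$, by \eqref{eq:uni}. If $K\delta<48$, Markov's inequality bounds this probability by $192/K\le2/3$, since $A\subset[K/4,3K/4]$. The expected number of solutions is thus at most $2^N(2/3)^{2N}=(8/9)^N$.

In the weighted planted ensemble, let $\tau$ be any configuration. On each of the two level sets of $\sigma$, count the variables where $\tau$ takes its less frequent value on that set. Let $h$ be the larger of the two counts. If $h=0$, then $\tau$ is $\sigma$, its complement, or a constant, and constants are not solutions.

Let $h\ge1$. In a planted constraint, condition on which legs lie in which level set, and on the legs in the level set that does not define $h$. At least $K/4$ legs remain. They are independent and uniform in the level set that defines $h$. So \eqref{eq:uni} applies, with $\delta=2h/N$. There are at most $4N^{2h}$ configurations with a given $h$. Since $M\ge2N$, the expected number of solutions with $h\ge1$ is at most
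\[
(8/9)^N+\sum_{h\ge1}4N^{2h}e^{-Kh/36}=o(1).
\]

(b) Split the variables at random into $2d$ classes $V_i^+,V_i^-$ of equal size. Define $\sigma$ to be $s_i$ on $V_i^+$ and $1-s_i$ on $V_i^-$. This is a uniform balanced configuration, which the reduction does not know. For a constraint, let $W_i$ be its number of legs in $V_i^+$ minus its number of legs in $V_i^-$. Let $U$ be its total number of legs in the classes $V_i^-$. Its sum under $\sigma$ is
\[
r=\langle W,s\rangle+U .
\]
Given a sample $(a,b)$, draw a random constraint conditioned on $W\equiv2a\pmod q$. This takes polynomial time, by dynamic programming over $i$ and the number of legs already assigned. Keep the constraint if $2b+U\equiv K/2\pmod q$. Output the first $M$ constraints kept.

For an unconditioned constraint, $W\bmod q$ is a simple random walk of $K$ steps on $\Z_q^d$. Its nontrivial Fourier coefficients have absolute value at most $(1-2/(dq^2))^K\le e^{-2dq}$. So each of its probabilities is within a factor $1\pm e^{-dq}$ of uniform. Up to a total error $8qMe^{-dq}=O(e^{-d})$, we may therefore suppose that the constraints drawn are uniformly random, with $2a\equiv W$.

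If $b$ is uniform, each constraint is kept with probability $1/q$, independently of its legs. If $b=\langle a,s\rangle+e$, it is kept exactly when $r+2e\equiv K/2$. As $\chi$ is symmetric, this gives the required weights, apart from the restriction $r\in[K/4,3K/4]$. The residue of $r\sim\mathrm{Bin}(K,1/2)$ is within a factor $1\pm qe^{-2K/q^2}$ of uniform, so a constraint is kept with probability at least $1/(2q)$.

In both cases, fewer than $M$ constraints are kept with probability at most $e^{-M}$, by the Chernoff bound. In the second case, one of the $M$ output constraints has $r\notin[K/4,3K/4]$ with probability at most $4qMe^{-K/8}$. Both errors are $O(e^{-d})$.
\end{proof}

\section{Conclusions and perspectives}\label{con}\label{sec:con}

We have shown that, under worst-case lattice assumptions, $K/2$-in-$K$ SAT is hard throughout its satisfiable phase once the degree is large enough. A fixed power of $\log N$ suffices under the subexponential assumption. Quiet planting extends this hardness just past the threshold, where the solution is unique up to symmetry. In this regime it gives the one-way functions and the hard single-solution benchmarks that were anticipated in \cite{ZK}.

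We have not proved the conjecture of \cite{ZK} at bounded degree, which is the setting in which it was made. Our encoding stores a lattice coset in the neighborhood of each variable. A neighborhood of bounded size holds only $O(\log N)$ bits, so a different idea is needed. We have also not treated regular graphs, or the ensemble in which repeated variables are forbidden.

A second question is the range between $l_s$ and $l_l$ for $K/2$-in-$K$ SAT. Our reduction enters it by only a few constraints, and Theorem~\ref{thm:far} concerns a different problem and a different planting. Hardness from worst-case assumptions at $\lb=(1+c)\,l_s$, for any fixed $c>0$, would be a substantial step.

Finally, Theorem~\ref{thm:red} cannot extend to all locked problems, since parity constraints are easy. It would be interesting to know which sets $A$, between a single value and a full parity class, make the satisfiable phase hard.

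\begin{thebibliography}{99}
\bibitem{AC} D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, FOCS 2008.
\bibitem{Ajtai} M. Ajtai, Generating hard instances of lattice problems, STOC 1996.
\bibitem{APZ} B. Aubin, W. Perkins and L. Zdeborov\'a, Storage capacity in symmetric binary perceptrons, J. Phys. A 52 (2019).
\bibitem{BBTV} K. Bangachev, G. Bresler, S. Tiegel and V. Vaikuntanathan, Near-optimal time-sparsity trade-offs for solving noisy linear equations, arXiv:2411.12512.
\bibitem{BLPRS} Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehl\'e, Classical hardness of learning with errors, STOC 2013.
\bibitem{GHLS} S. Gong, B. Huang, S. Li and M. Sellke, Stable algorithms cannot reliably find isolated perceptron solutions, arXiv:2604.00328.
\bibitem{HY} I. Hen and A. P. Young, Exponential complexity of the quantum adiabatic algorithm for certain satisfiability problems, Phys. Rev. E 84 (2011).
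\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963).
\bibitem{HS} B. Huang and M. Sellke, Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427.
\bibitem{IN} R. Impagliazzo and M. Naor, Efficient cryptographic schemes provably as secure as subset sum, J. Cryptology 9 (1996).
\bibitem{JP} A. Juels and M. Peinado, Hiding cliques for cryptographic security, Des. Codes Cryptogr. 20 (2000).
\bibitem{Mic} D. Micciancio, On the hardness of learning with errors with binary secrets, Theory of Computing 14 (2018).
\bibitem{MP} D. Micciancio and C. Peikert, Trapdoors for lattices: simpler, tighter, faster, smaller, Eurocrypt 2012.
\bibitem{MR} D. Micciancio and O. Regev, Worst-case to average-case reductions based on Gaussian measures, SIAM J. Comput. 37 (2007).
\bibitem{Moore} C. Moore, The phase transition in random regular exact cover, Ann. Inst. Henri Poincar\'e D 3 (2016).
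\bibitem{PP} K. Panagiotou and M. Pasch, Satisfiability thresholds for regular occupation problems, arXiv:1811.00991.
\bibitem{Regev} O. Regev, On lattices, learning with errors, random linear codes, and cryptography, J. ACM 56 (2009).
\bibitem{Schnorr} C. P. Schnorr, A hierarchy of polynomial time lattice basis reduction algorithms, Theoret. Comput. Sci. 53 (1987).
\bibitem{VV} N. Vafa and V. Vaikuntanathan, Symmetric perceptrons, number partitioning and lattices, STOC 2025.
\bibitem{ZK} L. Zdeborov\'a and F. Krzakala, Quiet planting in the locked constraint satisfaction problems, SIAM J. Discrete Math. 25 (2011); arXiv:0902.4185.
\bibitem{ZM} L. Zdeborov\'a and M. M\'ezard, Constraint satisfaction problems with isolated solutions are hard, J. Stat. Mech. (2008) P12004.
\end{thebibliography}

\end{document}
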